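# How Much Can the Placement of Training Points Help a Nearest Neighbor Classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Zeng, Zhang, Lin and Jin explain the value of adversarial examples as training data by studying distributions that concentrate around the decision boundary. We ask what the best placement of $n$ noisily labeled points can achieve. For every closed decision boundary in dimension $d\ge3$ and every placement, the misclassified volume is at least of order $k^{-1/2}(k/n)^{2/(d-1)}$. This holds for the $k$-nearest neighbor rule at most values of $k$ in each dyadic range, and for its triangularly weighted version at every $k$. For smooth boundaries and $\log n\lesssim k\le n^{1-\delta}$, the bound is attained by a fixed distribution that stays away from the boundary. For analytic boundaries, a density built from a harmonic function gives error $n^{-1/2}$ in every dimension. Placements whose mean distance to the boundary tends to zero lose an unbounded factor. For the unweighted rule at a single tuned $k$, we prove a lower bound that is sharp up to logarithms for $d\le3$, and within $1/(d-1)$ in the exponent otherwise.

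## 1 Introduction

Labels are expensive, so it matters where training points are placed. A common recommendation is to put them near the decision boundary, and adversarial attacks are a convenient way to do so. Yu et al. [1] support this recommendation by analyzing training densities $\mu_\beta\propto|\eta-1/2|^{-\beta}$, where $\eta$ is the regression function. They measure a classifier by the volume on which it agrees with the Bayes rule.

Their model lets the training distribution depend on $\eta$ while the learning rule stays fixed. Minimax lower bounds therefore do not apply, and any limit must come from the geometry of the rule. In this paper we find that limit for nearest neighbor voting. The key observation is that the neighbors of a point change only across hyperplanes, which cannot follow a curved boundary for long. The expected vote therefore cannot change quickly across the whole boundary.

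We match the resulting lower bound with explicit distributions. The guarantees in [1] have exponents of order $1/d$. Ours have exponent $\max\{1/2,\,2/(d-1)\}$, and neither of our distributions concentrates at the boundary.

Section 2 gives the setting and earlier work. Section 3 proves the lower bound and the two constructions. Section 4 quantifies the cost of concentration and collects the optimal rates. Section 5 states what remains open.

## 2 Background and Related Work

### 2.1 Adversarial Examples and Active Learning

Ducoffe and Precioso [2] use adversarial perturbations to select points near the boundary. Rittler and Chaudhuri [3] prove that a second round of sampling in an estimated hard region speeds up $k$-NN. Their exponents also tend to zero as $d$ grows.

Salzberg et al. [4] study a teacher who chooses the training set of a nearest neighbor learner, for noise-free geometric concepts. The exponent $2/(d-1)$ is familiar from the approximation of convex bodies by polytopes [5]. With noisy labels, $k$ must grow and the decision regions are no longer unions of $n$ convex cells, so these results do not give the bounds we need.

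### 2.2 Classifiers and their theoretical properties

Let $\mathcal X\subset\mathbb R^d$ be a closed ball, with $d\ge2$, and put $m=d-1$. A *design* is any joint law of points $z_1,\dots,z_n\in\mathcal X$. It may be deterministic, and it may depend on $\eta$ and $n$. Given the points, the labels $Y_i\in\{-1,1\}$ are independent with $\Pr(Y_i=1)=\eta(z_i)$. Write $f=2\eta-1$. The Bayes classifier is $g=I(f>0)$.

Order the points by Euclidean distance from $x$, breaking ties by index, and set
$$
S_k(x)=\sum_{i\le k}Y_{(i)}(x),\qquad
\tilde S_k(x)=\frac1k\sum_{j\le k}S_j(x)=\sum_{i\le k}\frac{k+1-i}{k}\,Y_{(i)}(x).
$$
The $k$-NN classifier is $\hat g_k=I(S_k>0)$, and the classifier with triangular weights [6] is $\tilde g_k=I(\tilde S_k>0)$. The error of a classifier is
$$
\mathcal E(\hat g)=\mathbb E\operatorname{vol}\{x\in\mathcal X:\hat g(x)\ne g(x)\}.
$$

Suppose that $f$ vanishes linearly at the boundary. Then $\mu_\beta$ is normalizable only for $\beta<1$, and a ball of radius $r$ at the boundary has mass of order $r^{d-\beta}$. Theorem 3.1 of [1] therefore certifies error $n^{-1/(d+2-\beta)}$, up to logarithms.

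For a given distribution, Chaudhuri and Dasgupta [7] prove upper and lower bounds in terms of an effective boundary. Hall, Park and Samworth [8] and Samworth [9] give exact asymptotics for smooth densities. The excess risk has order $n^{-4/(d+4)}$ unless a bias coefficient vanishes on the boundary, where it is proportional to $\Delta(f\mu)$. Nearest neighbor bias has been reduced by negative weights [9] and by changes of metric [10].

These works treat the distribution as given. We know of no earlier answer to the question raised by [1]: how small can the error be when the design is optimized?

## 3 Model Analysis

We make two assumptions throughout.

- The function $f$ is Lipschitz on $\mathcal X$, and $|f|<1$.
- The boundary $\mathcal B=\{f=0\}$ is a nonempty closed $C^2$ hypersurface in the interior of $\mathcal X$, across which $f$ changes sign.

Name the classes so that $f<0$ on $\partial\mathcal X$. Let $G=\{f>0\}$, and let $\sigma$ be the signed distance to $\mathcal B$, positive in $G$. Constants $c,C>0$ may change from line to line. They may depend on $\mathcal X$ and $f$, but not on $n$ or $k$. In the lower bounds they do not depend on the design either. Define
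$$
\rho(n,k)=k^{-1/2}(k/n)^{2/m}.
$$

The intuition is as follows. A vote has noise of order $\sqrt k$. To locate the boundary within $\epsilon$, its mean must change by $\sqrt k$ across a shell of width $\epsilon$. Each change occurs on the bisector of two training points. A bisector transverse to $\mathcal B$ also causes exchanges as we move along $\mathcal B$, and a monotonicity argument limits these. A bisector nearly tangent to $\mathcal B$ has little area in the shell, because $\mathcal B$ is curved.

### 3.1 $k$-nearest neighbors: a lower bound for all designs

**Theorem 3.1.** *The following hold for every design and every $1\le k\le n$.*

*(a) If $d\ge3$, then $\mathcal E(\tilde g_k)\ge c\,\rho(n,k)$. Moreover, for each $\delta\in(0,1)$,*
$$
\mathcal E(\hat g_j)\ge c\,\delta\,\rho(n,j)
$$
*for all but at most $\delta k$ of the integers $j\in(k/2,k]$.*

*(b) If $d\ge3$, then $\mathcal E(\hat g_k)\ge c\,k^{-1/m}\rho(n,k)\ge c\,n^{-1/2-1/m}$.*

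*(c) If $d=2$, then $\mathcal E(\hat g_k)$ and $\mathcal E(\tilde g_k)$ are at least $c\,n^{-2}$.*

The theorem holds for each individual $f$, with no supremum over a class. It needs no curvature assumption, because every closed hypersurface has a strictly convex patch.

To choose this patch, take a point of $\bar G$ farthest from the center of $\mathcal X$. Make it the origin, with outward normal $e_d$. Since $\bar G$ lies in a ball tangent there, we can find a closed cube $U\subset\mathbb R^m$ centered at $0$, a $C^2$ function $b$, and constants $\kappa,\epsilon_0>0$ with the following properties. We have $\nabla^2b\preceq-\kappa I$ on $U$, and the point
$$
\Phi(y,s)=(y,\,b(y)+s),\qquad y\in U,
$$
lies in $G$ for $-\epsilon_0\le s<0$ and in $\mathcal X\setminus\bar G$ for $0<s\le\epsilon_0$. The map $\Phi$ preserves volume.

After shrinking $U$, all of $\bar G$ lies on or below the tangent plane at each $\Phi(y,0)$. Near the origin this follows from concavity. Elsewhere it follows by continuity, since the rest of $\bar G$ is strictly below the tangent plane at the origin.

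Let $M_j(x)=\sum_{i\le j}f(z_{(i)}(x))$ be the mean vote given the points. For $0<\epsilon\le\epsilon_0$, its average change across the shell is
$$
D_j=\frac1{\epsilon|U|}\,\mathbb E\int_0^\epsilon\!\int_U\big|M_j(\Phi(y,s))-M_j(\Phi(y,-s))\big|\,dy\,ds .
$$

**Lemma 3.2.** *Let $T\subset\{1,\dots,k\}$ and $0<\tau\le1$. If $m\ge2$, then*
$$
\sum_{j\in T}D_j\le Ck\epsilon\,\big(|T|\tau^{-2}+n\tau^{m-2}\big).
$$
*If $m=1$, the sum is at most $Ck(|T|\epsilon+n\sqrt\epsilon)$.*

Step 1 of the proof is a curved, weighted form of the monotonicity behind Lovász's lemma on $k$-sets [11]. Step 2 uses the sampling method of Clarkson and Shor [12].

*Proof.* It suffices to treat a fixed set of points. We may assume that their last coordinates are distinct and that different pairs have different bisectors. Indeed, an arbitrarily small perturbation achieves this. As the perturbation vanishes, $M_j$ converges boundedly almost everywhere, because $f$ is continuous.

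Write each pair of training points as $(u,v)$ with $u_d<v_d$. Its bisector is the graph of an affine function $p_{uv}$, and
$$
v-u=(v_d-u_d)(-\nabla p_{uv},1).
$$
Below this graph, $u$ is closer than $v$. Put $h_{uv}=p_{uv}-b$, so that $\nabla^2h_{uv}\succeq\kappa I$. Let $E^j_{uv}$ be the set of $y\in U$ such that $|h_{uv}(y)|<\epsilon$ and exactly $j-1$ training points are strictly closer than $u$ and $v$ to $(y,p_{uv}(y))$. For a fixed pair, these sets are disjoint in $j$.

Almost every vertical line avoids the intersections of distinct bisectors. On such a line, within the shell, the $j$ nearest neighbors change only by an exchange of $u$ and $v$ with $y\in E^j_{uv}$. Hence
$$
D_j\le C\sum_{(u,v)}|f(u)-f(v)|\,|E^j_{uv}|.\tag{1}
$$
Let $F^j_{uv}$ be the part of $E^j_{uv}$ on which $|\nabla h_{uv}|\le\tau$.

*Step 1: transverse bisectors.* Let $V_j(x)=\sum_{l\le j}z_{(l)}(x)$. Fix $s\in(-\epsilon,\epsilon)$ and all coordinates of $y$ except $y_i$. Along the curve $y_i\mapsto\Phi(y,s)$, consider the function $V_j\cdot\partial_i\Phi$. It is bounded by $Cj$, and so is its derivative between jumps.

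Almost every such curve crosses the bisectors transversally and one at a time. At an exchange, the entering point has the larger inner product with the velocity $\partial_i\Phi$. Every jump is therefore positive, and its size is
$$
|(v-u)\cdot\partial_i\Phi|=(v_d-u_d)\,|\partial_ih_{uv}|.
$$
It follows that the jumps sum to at most $Cj$.

They occur where $y\in E^j_{uv}$ and $h_{uv}(y)=s$. Integrate over $s$, using $ds=|\partial_ih_{uv}|\,dy_i$, and over the remaining coordinates. Summing over $i$ gives
$$
\sum_{(u,v)}(v_d-u_d)\int_{E^j_{uv}}|\nabla h_{uv}|^2\,dy\le Cj\epsilon .
$$
Where $|\nabla h_{uv}|>\tau$, we have
$$
|f(u)-f(v)|\le C(v_d-u_d)(1+|\nabla h_{uv}|)\le C\tau^{-2}(v_d-u_d)|\nabla h_{uv}|^2 .
$$
So the sets $E^j_{uv}\setminus F^j_{uv}$ contribute at most $Cj\epsilon\tau^{-2}$ to (1).

*Step 2: nearly tangent bisectors.* Let $h$ be continuous on $U$, with $h-\kappa|y|^2/2$ convex. Use polar coordinates about its minimizer in $U$. On each ray $\partial_rh\ge\kappa r$ almost everywhere, so $\int r\,I(|h|<\epsilon)\,dr\le2\epsilon/\kappa$. Also $r\le\tau/\kappa$ wherever $|\nabla h|\le\tau$. For $m\ge2$ this gives
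$$
|\{|h|<\epsilon,\ |\nabla h|\le\tau\}|\le C\epsilon\tau^{m-2},\qquad |\{|h|<\epsilon\}|\le C\epsilon.\tag{2}
$$
For $m=1$ it gives $|\{|h|<\epsilon\}|\le C\sqrt\epsilon$.

Fix $v$, and keep each $u$ with $u_d<v_d$ independently with probability $1/k$. If any are kept, let $h$ be the maximum of their functions $h_{uv}$. Then $h-\kappa|y|^2/2$ is convex.

Suppose $y\in F^j_{uv}$ with $j\le k$. If $h_{u'v}(y)>h_{uv}(y)$, then $u'$ is strictly closer than $v$ to $(y,p_{uv}(y))$. There are at most $k-1$ such $u'$, and for almost every $y$ there are no ties. So $h=h_{uv}$ near $y$ with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$. These events are disjoint for different $u$. Taking expectations in (2) yields
$$
\sum_{u}\sum_{j\le k}|F^j_{uv}|\le Ck\epsilon\tau^{m-2}\qquad\text{for each }v.\tag{3}
$$
For $m=1$, take $\tau=1$; the right side becomes $Ck\sqrt\epsilon$. Summing over $v$ and using $|f(u)-f(v)|\le2$ completes the proof. ∎

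**Lemma 3.3.** *There is a constant $c_0\in(0,1)$ with the following property. If $D_k\le c_0\sqrt k$, then $\mathcal E(\hat g_k)\ge c\epsilon$. If $k^{-1}\sum_{j\le k}D_j\le c_0\sqrt k$, then $\mathcal E(\tilde g_k)\ge c\epsilon$.*

*Proof.* Condition on the points. Write either vote at $x$ as $M(x)+Z$, where $M$ is its mean. The weights lie in $[0,1]$, their squares sum to at least $k/3$, and $\max|f|<1$. Thus $ck\le\mathbb EZ^2\le k$ and $\mathbb EZ^4\le Ck^2$. Hölder's inequality gives $\mathbb EZ_+=\mathbb EZ_-\ge c\sqrt k$. By the Paley–Zygmund inequality, for a small constant $c_0$, each of the events $Z>c_0\sqrt k$ and $Z<-c_0\sqrt k$ has probability at least $c_0$.

Now draw the points from the design and $(y,s)$ uniformly from $U\times(0,\epsilon)$. By the hypothesis and Markov's inequality, with probability at least $1/2$,
$$
|M(\Phi(y,s))-M(\Phi(y,-s))|\le2c_0\sqrt k .
$$
In that case $M\le c_0\sqrt k$ at the point inside $G$, or $M\ge-c_0\sqrt k$ at the point outside. The point in question is misclassified with conditional probability at least $c_0$. Hence $\mathcal E\ge c_0\epsilon|U|/2$. ∎

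*Proof of Theorem 3.1.* (a) Lemma 3.2 with $\tau=(k/n)^{1/m}$ gives
$$
\frac1k\sum_{j\le k}D_j\le C\sqrt k\,\frac{\epsilon}{\rho(n,k)}.\tag{4}
$$
Taking $\epsilon=c\rho(n,k)$ in Lemma 3.3 proves the claim for $\tilde g_k$. With $\epsilon=c\delta\rho(n,k)$, inequality (4) shows that at most $\delta k$ indices have $D_j>c_0\sqrt{k/2}$. Lemma 3.3 applies to every other $j\in(k/2,k]$, and $\rho(n,j)\asymp\rho(n,k)$ in this range.

(b) Let $H=\lceil c_0\sqrt k/4\rceil$. Since $|M_k-M_j|\le k-j$,
$$
D_k\le2(H-1)+\frac1H\sum_{j=k-H+1}^kD_j
\le\frac{c_0\sqrt k}2+Ck\epsilon\Big(\tau^{-2}+\frac nH\tau^{m-2}\Big).
$$
Take $\tau=(H/n)^{1/m}$ and $\epsilon=ck^{-1/2}\tau^2$, and apply Lemma 3.3. This gives error at least $ck^{1/m-1/2}n^{-2/m}$, which is nonincreasing in $k$.

(c) For $m=1$, the same argument gives $D_k\le c_0\sqrt k/2+C(k\epsilon+n\sqrt{k\epsilon})$. Also $k^{-1}\sum_{j\le k}D_j\le C(k\epsilon+n\sqrt\epsilon)$. Take $\epsilon=cn^{-2}$. ∎

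### 3.2 $k$-nearest neighbors: a matching design

**Theorem 3.4.** *Suppose $\mathcal B$ is $C^\infty$, and fix $\delta\in(0,1)$. There are a constant $C$ and a distribution $\mu$, supported at positive distance from $\mathcal B$, such that i.i.d. sampling from $\mu$ gives*
$$
\mathcal E(\hat g_k),\ \mathcal E(\tilde g_k)\le C\rho(n,k)\qquad\text{whenever } C\log n\le k\le n^{1-\delta}.
$$

One distribution serves all these pairs $(n,k)$. It is built from two sheets parallel to $\mathcal B$. A ball that penetrates a sheet to depth $q$ captures mass of order $q^{m/2}$. Moving its center by only $(k/n)^{2/m}$ therefore reverses the whole vote. Curvature makes the two sheets unequal, and thin layers behind them correct the imbalance.

We use the following variant of the conditioning argument in [7]. Balls are closed.

**Lemma 3.5.** *Let the points be i.i.d. from $\mu$, and let $x\in G$ and $0<\theta\le1$. Suppose $\mu(B(x,r))\ge4k/n$ and one of the following holds:*

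- *$f\ge\theta$ $\mu$-almost everywhere on $B(x,r)$;*
- *for all $r'\le r$, the sphere $\partial B(x,r')$ is $\mu$-null and $\int_{B(x,r')}f\,d\mu\ge\theta\,\mu(B(x,r'))$.*

*Then $\hat g_k$ and $\tilde g_k$ each err at $x$ with probability at most $2e^{-k\theta^2/4}$. The same holds outside $\bar G$ with $-f$ in place of $f$.*

*Proof.* Let $A$ be the event that $B(x,r)$ contains more than $k$ points. Chernoff's bound gives $\Pr(A^c)\le e^{-k}$.

Fix $j\le k$. In the first case, condition on the points. In the second, condition on the distance $R\le r$ to the $(j+1)$st neighbor. The $j$ nearer labeled points, taken in random order, are then i.i.d. from the law restricted to $B(x,R)$. In both cases Hoeffding's lemma gives $\mathbb E[e^{-\theta S_j}I_A]\le e^{-j\theta^2/2}$. Hölder's inequality over $j=1,\dots,k$ then gives $\mathbb E[e^{-\theta\tilde S_k}I_A]\le e^{-k\theta^2/4}$. Apply Markov's inequality. ∎

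*Proof of Theorem 3.4.* We may assume that $n$ is large. Let $N$ be the inward unit normal. Choose $\ell>0$ so that $(\xi,s)\mapsto\xi+sN(\xi)$ is a diffeomorphism from $\mathcal B\times(-3\ell,3\ell)$ onto $\{|\sigma|<3\ell\}\subset\mathcal X$.

*Step 1: one sheet.* For $a\in C^\infty(\mathcal B)$ and $0\le r\le\ell$, weight surface measure on $\mathcal B$ by $a$. Let $\omega^\pm_{a,r}$ be its image under $\zeta\mapsto\zeta\pm(\ell+r)N(\zeta)$.

Let $x=\xi+sN(\xi)$ with $|s|\le\ell/2$. The distance from $x$ to a point of the sheet has minimum $\ell+r\mp s$. The minimum is attained only at $\zeta=\xi$ and is nondegenerate. Indeed, the sheet avoids the open ball with center $\xi\mp\ell N(\xi)$ and radius $2\ell+r$. The ball $B(x,\ell+r\mp s)$ is strictly smaller and is internally tangent to that ball.

By the Morse lemma with parameters, there are local coordinates $w\in\mathbb R^m$ in which the distance exceeds its minimum by $|w|^2$. Let $W$ be the density of $\omega^\pm_{a,r}$ in these coordinates. By compactness there is $q_0\in(0,\ell)$ such that, for $0\le q\le q_0$,
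$$
\omega^\pm_{a,r}\big(B(x,\ell+r\mp s+q)\big)=q^{m/2}\int_{|w|\le1}W(\sqrt q\,w)\,dw=:q^{m/2}A^\pm_a(x,r,q).
$$
The integral is a smooth even function of $\sqrt q$. Such a function is smooth in $q$, jointly with its parameters [13]. Moreover $A_a^\pm(x,r,0)=c^\pm(x,r)\,a(\xi)$, where $c^\pm$ is smooth, positive and independent of $a$.

*Step 2: balancing the two sides.* Fix an integer $J\ge m/(4\delta)$. For $q_1\le q_0$, put
$$
\nu^-=\omega^-_{1,0}+\Lambda\int_0^{q_1}\omega^-_{1,r}\,dr,\qquad
\nu^+=\omega^+_{a_0,0}+\sum_{j=1}^J\int_0^{q_1}r^{j-1}\omega^+_{a_j,r}\,dr .
$$
For $0\le q\le q_1$ we have
$$
\nu^\pm\big(B(x,\ell\mp s+q)\big)=q^{m/2}A^\pm(x,q),\tag{5}
$$
where $A^\pm$ is smooth and does not depend on $q_1$. Specifically, the term with $j\ge1$ contributes to $A^+$ the function
$$
q^j\int_0^1\alpha^{j-1}(1-\alpha)^{m/2}A^+_{a_j}\big(x,\alpha q,(1-\alpha)q\big)\,d\alpha .
$$
So the coefficient of $q^j$ in $A^+(\xi,q)$ is a positive smooth multiple of $a_j(\xi)$, plus a smooth function determined by $a_0,\dots,a_{j-1}$. We can therefore choose $a_0,\dots,a_J$ successively so that
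$$
|A^+(\xi,q)-A^-(\xi,q)|\le Cq^{J+1}\qquad\text{for all }\xi\in\mathcal B.\tag{6}
$$

Here $a_0=c^-(\cdot,0)/c^+(\cdot,0)>0$, and $a_1$ equals $\Lambda a_0$ plus a function independent of $\Lambda$. Choose $\Lambda>0$ so large that $a_1>0$. Then choose $q_1$ so small that $\sum_{j\ge1}r^{j-1}a_j>0$ for $r\le q_1$. Both measures are now positive.

Let $\mu$ be the probability measure proportional to $(\nu^++\nu^-)/|f|$. Then $f\mu$ is a positive multiple of $\nu^+-\nu^-$. Also $\mu\asymp\nu^++\nu^-$, because $|f|\ge c$ on the support.

*Step 3: the error.* We treat $x\in G$; the same argument applies on the other side. Let $0<s=\sigma(x)\le\ell/2$ and $B_q=B(x,\ell-s+q)$. By (5), the mass $\mu(B_q)$ is continuous in $q$ and has order $q^{m/2}$ for small $q\ge0$. Choose $q_*=C(k/n)^{2/m}$ so that $\mu(B_{q_*})\ge4k/n$. Note that $q_*\to0$.

If $q\le2s$, then $\nu^-(B_q)=0$. If $2s<q\le q_*$, then (5), (6) and $(1-2s/q)^{m/2}\le1-s/q$ give
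$$
\begin{aligned}
(\nu^+-\nu^-)(B_q)&=q^{m/2}A^+(x,q)-(q-2s)^{m/2}A^-(x,q-2s)\\
&\ge q^{m/2}\big(cs/q-Cs-Cq^{J+1}\big).
\end{aligned}
$$
For $s\ge Cq_*^{J+2}$ the first term dominates. Lemma 3.5 then applies with $\theta=c\min\{1,s/q_*\}$.

If $\sigma(x)>\ell/2$, let $\xi$ be a nearest boundary point. The ball $B(x,\sigma(x)+\ell/2)$ misses the support of $\nu^-$. It contains $B(\xi+\ell N(\xi),\ell/2)$, which has mass at least $c$. So Lemma 3.5 applies with $\theta=c$.

Integrating over $x$ gives
$$
\mathcal E\le C\big(q_*^{J+2}+q_*k^{-1/2}+e^{-ck}\big).
$$
Our choice of $J$ ensures $q_*^{J+1}\le Cn^{-1/2}$. Also $e^{-ck}\le\rho(n,k)$ for $k\ge C\log n$. Each term is therefore at most $C\rho(n,k)$. ∎

### 3.3 Kernel regression and large $k$

For $d>5$, the function $\rho(n,k)$ decreases in $k$, so the endpoint $k\asymp n$ matters most. The design that reaches it also works for the Nadaraya–Watson classifier
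$$
\hat g_{NW}(x)=I\Big(\sum_iK\big((x-z_i)/h\big)Y_i>0\Big).
$$
We take $K$ radial, bounded, nonnegative, supported in the unit ball, and bounded away from zero near the origin.

**Theorem 3.6.** *Suppose $\mathcal B$ is real-analytic and $|f|\ge c|\sigma|$ on $\mathcal X$. There is a density $\mu$ on $\mathcal X$, bounded above and away from zero, such that i.i.d. sampling from $\mu$ gives*
$$
\mathcal E(\hat g_k),\ \mathcal E(\tilde g_k)\le Ck^{-1/2}\quad\text{for all }k\le cn.
$$
*For a suitable fixed bandwidth, it also gives $\mathcal E(\hat g_{NW})\le C_Kn^{-1/2}$.*

A bounded reweighting of the uniform distribution thus removes the dimension from the rate, although $f$ is only Lipschitz. The pointwise bounds in the proof also give excess risk $O(1/n)$ under any bounded test density, taking $k\asymp n$ for the neighbor rules. The idea is to make the quantity $\Delta(f\mu)$ from [8, 9] vanish on a whole neighborhood of $\mathcal B$.

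*Proof.* By the Cauchy–Kovalevskaya theorem, the problem $\Delta\psi=0$, with $\psi=0$ and $\partial_N\psi=1$ on $\mathcal B$, has a unique analytic solution near each point of $\mathcal B$. By uniqueness and compactness, these solutions define $\psi$ on a tube $\{|\sigma|\le2\ell\}\subset\mathcal X$. For small $\ell$ we have $1/2\le\psi/\sigma\le2$ on the tube, off $\mathcal B$.

Let $\mu=\psi/(Zf)$ on the tube and $\mu=1/Z$ elsewhere, where $Z$ normalizes. Since $|f|\asymp|\sigma|$, this density is bounded above and away from zero. For $|\sigma(x)|\le\ell$ and $r\le\ell$, the mean value property gives
$$
\int_{B(x,r)}f\,d\mu=Z^{-1}\operatorname{vol}(B(x,r))\,\psi(x).
$$
For $|\sigma(x)|>\ell$, the set $B(x,\ell/2)\cap\mathcal X$ has mass at least $c$. On it, $f$ has the sign of $f(x)$ and $|f|\ge c$. In both cases Lemma 3.5 applies for $k\le cn$ with $\theta=c|\sigma(x)|$. The error probability at $x$ is at most $2e^{-ck\sigma(x)^2}$, which integrates to at most $Ck^{-1/2}$.

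For the kernel rule take $h=\ell/2$. The same two cases show that $\mathbb E[K((x-z_1)/h)Y_1]$ has the sign of $f(x)$ and magnitude at least $c_K|\sigma(x)|$. Hoeffding's inequality bounds the error probability by $e^{-c_Kn\sigma(x)^2}$. Integrate over $x$. ∎

## 4 Adversarial Active Learning

Theorem 3.1 allows arbitrary dependence among the training points. It therefore covers points produced by any attack, provided that the labels used in the vote are drawn after the points are chosen. We now show that pushing these points onto the boundary makes the lower bound worse.

**Theorem 4.1.** *Let $d\ge3$ and $0<t\le1$, and suppose $n^{-1}\sum_i\mathbb E|\sigma(z_i)|\le t$. Then Theorem 3.1(a) holds with $\rho$ replaced by $\min\{1,t^{-\gamma}\rho\}$, where $\gamma=2/(3dm)$. If $k\le t^dn$, one may take $\gamma=2/m$. The constants do not depend on $t$.*

In the second case the bound equals $\rho(tn,k)$, as if only $tn$ points were available. If $|f|\asymp|\sigma|$, the density $\mu_\beta$ has mean distance $O(1-\beta)$ from $\mathcal B$. The penalty therefore diverges as $\beta$ approaches its limit $1$.

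*Proof.* We refine Lemma 3.2 in two ways. Both refinements are affine in the distances $|\sigma(z_i)|$, so we may again work with fixed points in general position.

Suppose $y\in F^j_{uv}$, and let $\zeta\in\mathcal B$ be nearest to $v$. The point $\zeta$ lies on or below the tangent plane at $\Phi(y,0)$. Since $|h_{uv}(y)|<\epsilon$ and $|\nabla h_{uv}(y)|\le\tau$, it lies at most $\epsilon+C\tau$ above the bisector. The point $v$ lies at distance $|u-v|/2$ above the bisector. Hence
$$
|u-v|\le C(|\sigma(v)|+\tau+\epsilon).
$$
Combining this with (1), (3) and Step 1 of Lemma 3.2 gives
$$
\frac1k\sum_{j\le k}D_j\le C\epsilon\big(k\tau^{-2}+n(t+\tau+\epsilon)\tau^{m-2}\big).\tag{7}
$$
We also have $|f(u)-f(v)|\le C(|\sigma(u)|+|\sigma(v)|)$. So (1) and the second bound in (2) give
$$
\frac1k\sum_{j\le k}D_j\le Ctn^2\epsilon/k.\tag{8}
$$

Suppose $1\le\lambda\le1/t$ and $k/n\le\lambda^{-d}$. Put $\tau=(\lambda k/n)^{1/m}$, which is at most $1/\lambda$. For $\epsilon\le k^{-1/2}\tau^2=\lambda^{2/m}\rho(n,k)$, the right side of (7) is at most $Ck\epsilon\tau^{-2}$. This is (4) with $\lambda^{2/m}\rho$ in place of $\rho$. If $k/n\le t^d$, take $\lambda=1/t$. If $k/n\le t^{1/3}$, take $\lambda=t^{-1/(3d)}$.

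If $k/n>t^{1/3}$, the right side of (8) is at most $Ck\epsilon t^{1/3}$. This is (4) with $\rho$ replaced by $k^{-1/2}t^{-1/3}$, which is at least $t^{-\gamma}\rho$.

In each case, the proof of Theorem 3.1(a) now applies. The minimum with $1$ lets us keep $\epsilon\le\epsilon_0$. ∎

**Corollary 4.2.** *Under the hypotheses of Theorem 3.6, the infimum of the error over all designs and all $k$ satisfies the following bounds, up to constants.*

| $d$ | Upper bound, both rules | Lower bound, $\tilde g_k$ | Lower bound, $\hat g_k$ |
|---|---|---|---|
| $2$ | $n^{-2}(\log n)^{3/2}$ | $n^{-2}$ | $n^{-2}$ |
| $3$ | $n^{-1}(\log n)^{1/2}$ | $n^{-1}(\log n)^{1/2}$ | $n^{-1}$ |
| $4$ | $n^{-2/3}(\log n)^{1/6}$ | $n^{-2/3}(\log n)^{1/6}$ | $n^{-5/6}$ |
| $\ge5$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2-1/(d-1)}$ |

*For $d\ge3$, no sequence of designs whose mean distance to $\mathcal B$ tends to zero attains the optimal rate for $\tilde g_k$.*

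*Proof.* For the upper bounds, use Theorem 3.4 with $k\asymp\log n$ when $d\le4$, and Theorem 3.6 with $k\asymp n$ when $d\ge5$.

At any $x\notin\mathcal B$, all $k$ voting labels are wrong with probability at least $((1-\max|f|)/2)^k$. So for a small constant $c$, the choice $k\le c\log n$ forces error at least $cn^{-1/4}$. For the remaining $k$, apply Theorems 3.1 and 4.1. The function $\rho(n,k)$ increases in $k$ for $d\le4$ and is at least $n^{-1/2}$ for $d\ge5$. ∎

## 5 Conclusion

For nearest neighbor voting with noisy labels, the limit of what placement can achieve is governed by $k^{-1/2}(k/n)^{2/(d-1)}$. Our designs reach it by balancing the two classes across the boundary, and designs that collapse onto the boundary cannot reach it. Like $\mu_\beta$, our designs use knowledge of $\eta$, so they are benchmarks for sampling methods and are not themselves learning algorithms.

One gap remains in the exponents. For the unweighted rule in dimension $d\ge4$, we have not excluded that a design tuned to an exceptional value of $k$ beats $\max\{1/2,2/(d-1)\}$. It cannot beat $1/2+1/(d-1)$. Our lower bounds also do not cover kernel rules, noise-free labels, or points chosen in response to labels that later take part in the vote.
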